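# ONLINE FRACTIONAL PACKING WITH CRITICAL-VALUE PREDICTIONS: THE KNAPSACK RATIOS HOLD FOR SUBSTITUTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the online fractional knapsack problem, knowing the smallest unit value in the optimal solution gives competitive ratio $2$, and knowing an interval $[\ell,u]$ around it gives $2+\ln(u/\ell)$. We ask which property of the knapsack constraint is responsible. Let items have $m$ types, let the accepted weights be constrained to a convex region with support function $h$, and predict one critical value per type. We show that if the types are *substitutes*, meaning that $h$ is submodular, then a deterministic algorithm is $(2+\ln(h(u)/h(\ell)))$-competitive. This covers polymatroids, pools of unrelated servers, and $L^r$ balls. The bound has no dependence on $m$, the item sizes, or the range of values, and it is the best possible function of $h(u)/h(\ell)$ on every region. Conversely, a polytope has the substitutes property if and only if exact predictions give ratio $2$ from every initial load. On general polytopes, exact predictions can leave a ratio of $\Omega(m^{1/5})$. Finally, we show that the refined knapsack guarantee obtained by "prebuying" fails already on a polymatroid with three types.

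## 1 INTRODUCTION

In the online fractional knapsack problem (OFKP), divisible items arrive one at a time and compete for one unit of capacity. The offline optimum is governed by a *critical value* $\hat v$: it takes everything above this unit value and nothing below it.

The paper *Online Fractional Knapsack with Predictions*, cited here as [OFKP], proposed predicting this number. It obtained the optimal ratio $2$ from an exact prediction and the ratio $2+\ln(u/\ell)$ from an interval $[\ell,u]\ni\hat v$. It also obtained $1+\hat\omega$, where $\hat\omega\le 1$ is the unknown weight tied at $\hat v$. Daneshvaramoli et al. (2025) proved that the interval bound is optimal too. None of these guarantees needs a bound on item values.

The applications behind this work, such as task distribution, routing, and energy scheduling, usually involve several interacting capacities. Critical values still exist there, one per type of request, as optimal dual prices. However, they may differ by many orders of magnitude, and accepting one type can take room from another. This leads to our question:

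> *For which capacity constraints are critical-value predictions as useful as they are for a single knapsack?*

We give two main answers. First, both knapsack ratios hold, with the same constants, whenever the types are substitutes (Theorems 3.2 and 4.1), and they cannot be improved (Theorem 4.3). The prediction error enters through one aggregate: the value of the whole capacity at the upper prices, divided by its value at the lower prices. Individual intervals may therefore have infinite ratio $u_j/\ell_j$. Second, substitutes is exactly the right condition for polytopes, once the guarantee is required from every initial load (Theorem 3.3). We also show that the loss outside this class can be polynomial (Theorem 3.1), and that the $1+\hat\omega$ guarantee does not extend to it (Theorem 3.4).

Our algorithm keeps one idea of [OFKP], which is to average a cautious branch with a branch that takes every item above the predicted interval. The new ingredient is the cautious branch. It charges each item the drop in a potential that values unused capacity along a path of reserve prices from $u$ down towards $\ell$. Rescaling all prices only shifts this path, which lets us bound the potential left at the end. Appendix A.1 discusses earlier work and the ideas we borrow.

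## 2 PROBLEM FORMULATION, PRELIMINARIES, AND PREDICTION MODEL

### 2.1 ONLINE FRACTIONAL PACKING IN A REGION

A *region* is a nonempty, compact, convex, down-closed set $P\subset\mathbb R^m_+$, known in advance. Item $i$ reveals a type $j_i\in[m]$, a unit value $v_i>0$, and a weight $w_i>0$. The algorithm irrevocably accepts an amount $x_i$. With $\mathbf 1_j$ denoting a unit vector, the offline problem is

$$\mathrm{OPT}=\max\sum_i v_ix_i\quad\text{s.t.}\quad \sum_i x_i\mathbf 1_{j_i}\in P,\qquad 0\le x_i\le w_i .$$

We call $\sum_i x_i\mathbf 1_{j_i}$ the *load*. OFKP is the case $P=[0,1]$. For prices $p\ge0$, define

$$h(p)=\max_{z\in P}p\cdot z,\qquad S(p)=\sum_i w_i(v_i-p_{j_i})^+ .$$

Since $v_ix_i\le p_{j_i}x_i+w_i(v_i-p_{j_i})^+$, we have

$$\mathrm{OPT}\le h(p)+S(p)\qquad\text{for all }p\ge0. \tag{1}$$

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Definition 2.1** (Substitutes)**.** *$P$ is a substitutes region if $h(p\vee q)+h(p\wedge q)\le h(p)+h(q)$ for all $p,q\ge0$.*

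Informally, raising the price of one type never makes it attractive to serve more of another. Examples, verified in Appendix A.2, include:

- **Polymatroids**, such as nested capacity limits or flows from many sources to one sink.
- **Unrelated servers**, where server $s$ has one unit of time and processes type $j$ at speed $\sigma_{sj}$.
- **$L^r$ balls**, restricted to $\mathbb R^m_+$, for $1<r<\infty$.
- **Every region with two types.**

Only admission is irrevocable. In the flow and server examples, the admitted load is routed or scheduled afterwards.

### 2.2 PRIOR RESULTS

*Competitive ratio.* An algorithm is $c$-competitive if its profit is at least $\mathrm{OPT}/c$ on every input on which its prediction is correct. Since $P$ is convex, replacing random decisions by their expectations preserves feasibility and expected profit. We therefore prove lower bounds for deterministic algorithms, and they apply to randomized ones.

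*State-of-the-art results.* For OFKP with values in $[L,U]$ and no prediction, the optimal ratio is $1+\ln(U/L)$, attained by a threshold algorithm (Zhou et al., 2008; Sun et al., 2021). With predictions, the optimal ratios are $1+\min\{1,\hat\omega\}$ for a point and $2+\ln(u/\ell)$ for an interval ([OFKP]; Daneshvaramoli et al., 2025). We know of no earlier extension of these prediction guarantees to polymatroids or substitutes regions.

### 2.3 PREDICTION MODEL

**Definition 2.2** (Critical vector)**.** *A vector $\hat v\ge0$ is critical for an input if some feasible solution $x^*$, with load $z^*$, satisfies*

$$\hat v\cdot z^*=h(\hat v),\qquad x_i^*=w_i\ \text{ if } v_i>\hat v_{j_i},\qquad x_i^*=0\ \text{ if } v_i<\hat v_{j_i}.$$

*The critical weight is $\hat\omega=\inf\{\lambda\ge 0:\tau\in\lambda P\}$, where $\tau_j$ is the total weight of type-$j$ items of value exactly $\hat v_j$.*

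Such an $x^*$ is optimal by (1). Critical vectors always exist (Appendix A.2). The critical value of a full knapsack satisfies this definition, with its usual critical weight.

**Prediction Model I** (Perfect)**.** *The algorithm receives some critical vector $\hat v$.*

**Prediction Model II** (Interval)**.** *The algorithm receives vectors $\ell,u\ge 0$, with $h(\ell)>0$, such that $\ell\le\hat v\le u$ for some critical vector $\hat v$.*

**Prediction Model III** (Untrusted interval)**.** *The algorithm receives $0\le \ell\le u$ with $h(\ell)>0$, but there need not be a critical vector between them.*

## 3 ALGORITHMS WITH PERFECT PREDICTION

### 3.1 LOWER BOUND RESULTS

No region is easier than a knapsack, and some are much harder.

**Theorem 3.1.** *(a) For every region and every perfect prediction with $h(\hat v)>0$, no algorithm has ratio below $2$. (b) For infinitely many $m$, there is a polytope with $m$ types on which every algorithm with a perfect prediction has ratio $\Omega(m^{1/5})$.*

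*Proof Sketch.* Part (a) is the case $\ell=u$ of Theorem 4.3. For (b), the feasible sets encode paths in a binary tree, and the input offers both children before revealing which one continues. The full proof is in Appendix A.3.1. □

### 3.2 PERFECT-PREDICTION-BASED ALGORITHMS

**`RPA`:** *A residual-pricing algorithm.* Algorithm 1 keeps two virtual loads. The first branch trades profit against a function $R(z)$, which measures the value of the capacity left at load $z$ and equals $-\infty$ outside $P$. The second branch takes items whose value exceeds $u$.

---
**Algorithm 1** `RPA`: Residual pricing

1. **input:** residual function $R$, vector $u$, number $T\ge1$.
2. **initialization:** $z=z'=0$.
3. **while** an item $i$, of type $j$, arrives **do**
4. &emsp; let $a_i$ be the largest maximizer of $v_ia+R(z+a\mathbf 1_j)$ over $a\in[0,w_i]$;
5. &emsp; **if** $v_i>u_j$ **then** $b_i=\max\{b\in[0,w_i]:z'+b\mathbf 1_j\in P\}$ **else** $b_i=0$;
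6. &emsp; accept $x_i=(Ta_i+b_i)/(T+1)$;
7. &emsp; update $z\leftarrow z+a_i\mathbf 1_j$ and $z'\leftarrow z'+b_i\mathbf 1_j$.
---

For $z\in P$, let $P_z=\{y\ge0:z+y\in P\}$ be the *residual region*. Given a perfect prediction, we set $u=\hat v$, $T=1$, and $R(z)=\max_{y\in P_z}\hat v\cdot y$.

**Theorem 3.2.** *Given a perfect prediction, `RPA` is $2$-competitive on every substitutes region.*

*Proof Sketch.* The optimum is $h(\hat v)+S(\hat v)$. The second branch earns at least $S(\hat v)$, and the substitutes property ensures that the first earns at least $h(\hat v)$. The full proof, shared with Theorem 4.1, is in Appendix A.3.4. □

For polytopes, this guarantee characterizes the class.

**Theorem 3.3.** *Let the region $P$ be a polytope. Then $P$ is a substitutes region if and only if, for every $z\in P$, the region $P_z$ admits a $2$-competitive algorithm with perfect predictions.*

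*Proof Sketch.* The substitutes property passes to residual regions. If it fails, two types increase together along some edge of $P$. At prices exposing that edge, the right decision on the first type depends on whether the second will arrive. The full proof is in Appendix A.3.2. □

**Prebuying.** If $\hat\omega$ is known, accepting a $1/(1+\hat\omega)$ fraction of each item with $v_i\ge\hat v_{j_i}$ is $(1+\hat\omega)$-competitive on any region. Indeed, these items include everything $x^*$ uses, and their total load lies in $P+\hat\omega P$. The prebuying algorithm of [OFKP] attains this ratio on a knapsack without knowing $\hat\omega$. That is no longer possible with three types.

**Theorem 3.4.** *There is a polymatroid with three types on which no algorithm given only $\hat v$ earns $\mathrm{OPT}/(1+\hat\omega)$ on all inputs with $\hat\omega\le1/2$.*

*Proof Sketch.* The case $\hat\omega=0$ forces the algorithm to buy all of a shared resource. It must then hold back capacity for two other types separately, while the early purchase pays only once. The full proof is in Appendix A.3.3. □

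## 4 ALGORITHMS WITH (UNTRUSTED) INTERVAL PREDICTION

### 4.1 DETERMINISTIC INTERVAL PREDICTION

Given $\ell$ and $u$, define $T$ by

$$\int_0^T h(\ell\vee e^{-s}u)\,ds=h(u). \tag{2}$$

The integrand lies between $h(\ell)>0$ and $h(u)$. Hence $T$ exists, is unique, and is at least $1$. We run `RPA` with this $T$, the vector $u$, and the function $R$ given by

$$C(p)=\frac1T\int_0^T h(p\vee e^{-s}u)\,ds,\qquad R(z)=\inf_{p\ge\ell}\{C(p)-p\cdot z\}. \tag{3}$$

For $P=[0,1]$, the first branch becomes the classical threshold algorithm on $[\ell,u]$.

**Theorem 4.1.** *Given an interval prediction, `RPA` is $(1+T)$-competitive on every substitutes region.*

*Proof Sketch.* The first branch earns the total drop in $R$, plus the surplus of the items above its final prices $p$. Because a critical vector lies above $\ell$, the constraint $p\ge\ell$ in (3) is not binding at the end. Scaling $p$ down then shows that $R$ has dropped by at least $h(p\wedge u)/T$. We conclude by applying (1) at $p\wedge u$. The full proof, which uses approximate minimizers, is in Appendix A.3.4. □

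**Corollary 4.2.** *On every substitutes region, `RPA` is $\big(2+\ln\frac{h(u)}{h(\ell)}\big)$-competitive. In particular, it is $(2+\ln\kappa)$-competitive if $u\le\kappa\ell$.*

*Proof.* Let $d=\ln(h(u)/h(\ell))$. The integrand in (2) is at least $e^{-s}h(u)$ on $[0,d]$ and at least $h(\ell)$ on $[d,d+1]$. These bounds integrate to $h(u)-h(\ell)$ and $h(\ell)$, so $T\le d+1$. □

**Theorem 4.3.** *Suppose $P$ is a product of one or more regions, and $\ell$ is a scalar multiple of $u$ on each factor. Then no algorithm has ratio below $1+T$. In particular, on every region, no algorithm beats $2+\ln\kappa$ when $u=\kappa\ell$.*

*Proof Sketch.* The input offers one fixed optimal load repeatedly at rising prices, and then once more at very high prices. The full proof is in Appendix A.3.5. □

For example, take $m\ge2$ separate unit knapsacks. Suppose $m-1$ of them have critical value exactly $1$, and the last has critical value somewhere in $[0,m-1]$. Applying the single-knapsack bound to each gives no finite guarantee. Equation (2) reads $(T-1)e^T=1$, so the optimal ratio is $1+T\approx2.28$.

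### 4.2 UNTRUSTED INTERVAL PREDICTION

`RPA` stays feasible when the prediction is wrong. The averaging method of [OFKP] therefore applies unchanged. Recall that *consistency* is the ratio under correct predictions and *robustness* is the ratio under arbitrary ones.

**Corollary 4.4.** *On a polymatroid with values in $[L,U]$, for each $\gamma\in(0,1)$ there is an algorithm that is $\frac{1+T}{\gamma}$-consistent and $\frac{1+\ln(U/L)}{1-\gamma}$-robust.*

*Proof.* We use a standard baseline. Let $g(\theta)$ be the largest feasible total weight of items of value at least $\theta$. On a polymatroid, greedily accepting those items collects weight $g(\theta)$, and so earns at least $\theta g(\theta)$. Average these greedy algorithms with mass $1$ at $L$ and density $1/\theta$ on $[L,U]$, normalized by $1+\ln(U/L)$. Since $\mathrm{OPT}\le Lg(L)+\int_L^Ug(\theta)\,d\theta$, the average is $(1+\ln(U/L))$-competitive. Now give it weight $1-\gamma$ and give `RPA` weight $\gamma$. □

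## 5 CONCLUSION

The ratios $2$ and $2+\ln(u/\ell)$ follow from the substitutes property, in any dimension. For polytopes with arbitrary initial loads, that property is also necessary. The prebuying guarantee needs more structure. We have not determined the optimal ratio for every individual pair $(\ell,u)$ outside Theorem 4.3, and our converse does not cover curved regions.

## REFERENCES

- [OFKP] *Online Fractional Knapsack with Predictions.* Manuscript.
- S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.
- L. Ausubel, P. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 2002.
- M. Babaioff, N. Immorlica, R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.
- E. Baldwin, P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 2019.
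- H. Beyhaghi, T. Z. He, C. Musco. Constrained online selection with predictions: matroid secretary, knapsack, and matching. arXiv:2611.29952, 2026.
- C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026.
- V. Cohen-Addad, A. Eden, M. Feldman, A. Fiat. The invisible hand of dynamic market pricing. *EC*, 2016.
- M. Daneshvaramoli, H. Karisani, A. Lechowicz, B. Sun, C. Musco, M. Hajiesmaili. Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems. *ICML*, 2025.
- N. Devanur, T. Hayes. The AdWords problem: online keyword matching with budgeted bidders under random permutations. *EC*, 2009.
- J. Hsu, J. Morgenstern, R. Rogers, A. Roth, R. Vohra. Do prices coordinate markets? *STOC*, 2016.
- Z. Huang, A. Kim. Welfare maximization with production costs: a primal dual approach. *SODA*, 2015.
- S. Jäger, A. Lindermayr, B. Zondervan. Single-machine guarantees on unrelated machines and beyond: proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.
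- R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. *STOC*, 2012.
- N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- K. Patton, M. Russo, S. Singla. Submodular norms with applications to online facility location and stochastic probing. *APPROX*, 2023.
- B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, D. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *SIGMETRICS*, 2021.
- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

# A APPENDIX

## A.1 RELATED WORK

**Online knapsack and predictions.** The closest works are [OFKP] and Daneshvaramoli et al. (2025). Theorems 3.1(a), 3.2, 4.1 and 4.3 reduce to their bounds when $P=[0,1]$. Our second branch, and the use of a final very valuable item in lower bounds, come from them. Beyhaghi et al. (2026) treat matroid constraints with predictions, but assume random arrival order and a prediction of every item's value.

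**Dual prices as advice.** Optimal dual prices nearly determine the optimal allocation when items are small and in general position (Devanur & Hayes, 2009; Agrawal et al., 2014). We make neither assumption. Hsu et al. (2016) and Cohen-Addad et al. (2016) study the damage caused by ties at market-clearing prices, and control it through genericity or through dynamic prices computed from known valuations. Coester et al. (2026) use dual predictions for minimization. They find them useful for laminar set cover but not for general set cover.

**Substitutes and pricing techniques.** Describing substitutes by submodularity in prices is classical (Ausubel & Milgrom, 2002). Patton et al. (2023) study submodular norms, and Jäger et al. (2026) use submodularity of support functions to extend single-machine scheduling guarantees. Our lattice arguments follow Topkis (1978). The edge criterion in Appendix A.3.2 is a form of that of Baldwin & Klemperer (2019). Charging an item for a drop in residual value appears in Kleinberg & Weinberg (2012), and pricing through convex conjugates appears in Huang & Kim (2015). Theorem 3.1(b) uses polynomial designs (Nisan & Wigderson, 1994), in the spirit of the lower bound of Babaioff et al. (2007) for down-closed set systems.

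## A.2 OFFLINE OPTIMUM AND EXAMPLES

**Critical vectors exist.** Let $V=\max_iv_i$, and write $z(x)$ for the load of $x$. Then

$$\mathrm{OPT}=\max_{0\le x\le w,\ y\in P}\ \min_{p\in[0,V]^m}\Big\{\sum_iv_ix_i+p\cdot(y-z(x))\Big\}.$$

Indeed, load in excess of $y$ is charged $V$ per unit, so discarding it loses nothing. By the minimax theorem, some $p$ has $h(p)+S(p)=\mathrm{OPT}$. Equality in (1) is exactly Definition 2.2.

**Residual regions.** For $z\in P$ and $q\ge0$,

$$\max_{y\in P_z}q\cdot y=\max_{x\in P}\inf_{p\ge q}p\cdot(x-z)=\inf_{p\ge q}\{h(p)-p\cdot z\}. \tag{4}$$

The first equality holds because the inner infimum is $-\infty$ unless $x\ge z$. The second is the minimax theorem, with $P$ compact.

**Examples.**

- A polymatroid with rank function $f$ has $h(p)=\int_0^\infty f(\{j:p_j\ge\theta\})\,d\theta$. The level sets of $p\vee q$ and $p\wedge q$ are the unions and intersections of those of $p$ and $q$, so submodularity of $f$ suffices.
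- Unrelated servers have $h(p)=\sum_s\max_j\sigma_{sj}p_j$. At $p\vee q$, each summand equals the larger of its values at $p$ and $q$. At $p\wedge q$, it is at most the smaller.
- The $L^r$ ball has $h=G^{1/r'}$, where $G(p)=\sum_jp_j^{r'}$ and $r'=r/(r-1)$. Here $G$ is monotone and $G(p\vee q)+G(p\wedge q)=G(p)+G(q)$, so concavity of $t^{1/r'}$ suffices.
- Let $m=2$ and let $p,q$ be incomparable. They are linearly independent, and $p\vee q$ and $p\wedge q$ lie in the cone they generate and sum to $p+q$. Sublinearity of $h$ gives the claim.

## A.3 PROOFS

A *batch* $(p,y)$ consists of one item of type $j$, value $p_j$, and weight $y_j$ for each $j$ with $p_jy_j>0$.

### A.3.1 PROOF OF THEOREM 3.1

*Proof.* Part (a) is Theorem 4.3 with $\kappa=1$.

For (b), fix $D\ge2$ and a prime $N\in[D^2,2D^2]$. The types are $[D]\times\mathbb F_N\times\mathbb F_N$, so $m\le4D^5$. For a binary string $\beta$ of length $k\in[D]$, let

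$$E_\beta=\Big\{\big(k,\ t,\ \textstyle\sum_{i\le k}\beta_it^{i-1}\big):t\in\mathbb F_N\Big\}.$$

Distinct strings of equal length give distinct polynomials of degree below $D$, so their sets share fewer than $D$ types. For $\beta\in\{0,1\}^D$, let $U_\beta$ be the union of $E_\sigma$ over the nonempty prefixes $\sigma$ of $\beta$. Let $P$ be the down-closure of the convex hull of the indicator vectors of the sets $U_\beta$.

Draw $\beta^*\in\{0,1\}^D$ uniformly. In phase $k$, let $\sigma$ be its first $k-1$ bits. Offer, in a fixed order, one item of value $1$ and weight $1$ for each type in $E_{\sigma0}\cup E_{\sigma1}$. The solution $U_{\beta^*}$ shows that the all-ones vector is critical and that $\mathrm{OPT}=DN$.

Call an offered type *shared* if it lies in both sets of its phase. Otherwise call it *right* if it lies in $U_{\beta^*}$, and *wrong* if not. There are at most $D^2\le N$ shared types.

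A set $U_\beta$ contains at most $N$ wrong types from the first phase in which $\beta$ and $\beta^*$ differ, and fewer than $D$ from each other phase. So every feasible load puts weight at most $2N$ on wrong types.

Decisions in phase $k$ are independent of $\beta_k^*$. Hence the expected weights accepted on right and wrong types are equal. The expected profit is at most $N+2N+2N$, so the ratio is at least $D/5=\Omega(m^{1/5})$. □

### A.3.2 PROOF OF THEOREM 3.3

*Proof.* Suppose $h$ is submodular. If $p\ge q$ and $p'\ge q'$, then $p\vee p'\ge q\vee q'$ and $p\wedge p'\ge q\wedge q'$. So the right side of (4) is submodular in $q$. Every $P_z$ is thus a substitutes region, and Theorem 3.2 applies.

Now suppose $h$ is not submodular.

**I. Finding an edge.** By continuity, submodularity fails on the open orthant. A function on a product of intervals is submodular if it is submodular in each pair of coordinates (Topkis, 1978). So there are $j\ne k$ and $\alpha,\beta>0$ such that

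$$h(p+\alpha\mathbf 1_j+\beta\mathbf 1_k)-h(p+\alpha\mathbf 1_j)>h(p+\beta\mathbf 1_k)-h(p)$$

on a nonempty open set of strictly positive $p$.

Away from the finitely many hyperplanes on which two vertices have equal value, the maximizer of $p\cdot z$ is a unique vertex $g(p)=\nabla h(p)$. Integrating in direction $k$ shows that $g_k(p+\alpha\mathbf 1_j)>g_k(p)$ on a set of strictly positive $p$ of positive measure.

Choose such a $p$ with two further properties. First, neither $p$ nor $p+\alpha\mathbf 1_j$ lies on one of those hyperplanes. Second, the segment between them contains no price at which three affinely independent vertices tie. Such triple ties lie in finitely many subspaces of codimension two, so both conditions exclude only a null set.

Along the segment, the maximizer changes finitely often. Each change crosses an edge and strictly increases coordinate $j$, since only the price of $j$ rises. Some change also increases coordinate $k$. We obtain a strictly positive price $\pi$ whose maximizers form an edge $[a,b]$ with $a_j>b_j$ and $a_k>b_k$.

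**II. The hard inputs.** Put $z=a\wedge b$, $a'=a-z$ and $b'=b-z$. The supports of $a'$ and $b'$ are disjoint, and $a'_j,a'_k>0$. The maximizers of $\pi$ over $P_z$ form the segment $[a',b']$. Let $\eta>0$ be their common value.

Consider two inputs for $P_z$. Both begin with an item of type $j$, value $\pi_j$, and weight $a'_j$.

- $\mathcal I_1$ continues with the rest of the batch $(\pi,a')$.
- $\mathcal I_2$ continues with the batch $(\pi,b')$.

Either may be extended by the batch $(H\pi,b')$, where $H>1$. The vector $\pi$ is critical in all four cases. The optimum is $\eta$ without the extension and $H\eta$ with it.

Suppose an algorithm is $2$-competitive. Fix one of the two inputs and let $y$ be the algorithm's load at its end, so $\pi\cdot y\ge\eta/2$. The load $y^H$ accepted from the extension satisfies $\eta+H\pi\cdot y^H\ge H\eta/2$.

Let $y'$ be a limit point of $y^H$ as $H\to\infty$. It is supported within the support of $b'$, and it satisfies $y+y'\in P_z$ and $\pi\cdot y'\ge\eta/2$. Thus $y+y'$ maximizes $\pi$, and

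$$y+y'=\lambda a'+(1-\lambda)b'\quad\text{for some }\lambda\in[0,1].$$

On $\mathcal I_1$, disjointness of the supports gives $y=\lambda a'$, so $\lambda\ge1/2$. A positive amount of the first item is therefore accepted. On $\mathcal I_2$, no item of type $k$ arrives, so $\lambda=0$ and none of the first item is accepted. The first item and the prediction are the same in both inputs, which is a contradiction. □

### A.3.3 PROOF OF THEOREM 3.4

*Proof.* Let $P=\{z\ge0:z_1+(z_2-1)^++(z_3-1)^+\le1\}$. This polymatroid describes one unit server shared by all types, plus a private unit server for each of types 2 and 3. Predict $\hat v=(1,1,1)$, for which $h(\hat v)=3$.

Let $\nu=1.01$ and $H>1$. Writing items as (type, value, weight), define

$$I_1=(1,\nu,1),\quad I_2=(2,\nu,\tfrac12),\quad I_3=(2,1,\tfrac12),\quad I_4=(3,1,1).$$

| Input | Items | $\hat\omega$ |
|---|---|---|
| (a) | $I_1,\ (2,\nu,1),\ (3,\nu,1)$ | $0$ |
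| (b) | $I_1,I_2,I_3,\ (2,H,\frac12),\ (3,\nu,1)$ | $1/4$ |
| (c) | $I_1,I_2,I_3,I_4,\ (3,H,1)$ | $1/2$ |
| (d) | $I_1,I_2,I_3,I_4$ | $1/2$ |

In each case $\hat v$ is critical, with $z^*=(1,1,1)$. Suppose an algorithm has ratio $1+\hat\omega$ on all of them.

Input (a) forces it to accept all of $I_1$. After that, types 2 and 3 each have capacity $1$. As $H\to\infty$, input (b) forces it to leave room $\frac45\cdot\frac12=\frac25$ for type 2, so it accepts at most $\frac35$ from $I_2$ and $I_3$ together. Likewise, (c) forces it to accept at most $\frac13$ from $I_4$.

On (d), its profit is then at most $1.01\,(1+\frac35+\frac13)<2\le\frac23\mathrm{OPT}$, a contradiction. □

### A.3.4 PROOF OF THEOREMS 3.2 AND 4.1

The argument uses only (2), $T\ge1$, and $\ell\le\hat v\le u$. A perfect prediction satisfies these with $\ell=u=\hat v$ and $T=1$, even if $h(\hat v)=0$. In that case $C(p)=h(p)$ for $p\ge\hat v$, so by (4) the two definitions of $R$ agree. It therefore suffices to analyze (3).

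Write $F_z(p)=C(p)-p\cdot z$. The function $C$ is convex, nondecreasing and submodular, because each $p\mapsto h(p\vee e^{-s}u)$ is. Moreover, $h(p)\le C(p)\le h(p)+h(u)$. By (2),

$$R(0)=C(\ell)=h(u)/T. \tag{5}$$

**Feasibility.** On $P$ we have $0\le R\le R(0)$. If $z\ge0$ lies outside $P$, then separation and down-closedness give $q\ge0$ with $q\cdot z>h(q)$. Then $F_z(\ell+tq)\to-\infty$ as $t\to\infty$, so $R(z)=-\infty$.

As an infimum of affine functions, $R$ is upper semicontinuous. So the largest maximizer in line 4 exists, and it keeps $z$ in $P$. Line 5 keeps $z'$ in $P$. The actual load is a convex combination of the two and is feasible.

**Lemma A.1** (Charges increase with load)**.** *If $0\le y\le z\in P$ and $t\ge0$, then*
$$R(z+t\mathbf 1_j)-R(z)\le R(y+t\mathbf 1_j)-R(y).$$

*Proof.* Take any $p,q\ge\ell$. If $p_j\ge q_j$, then

$$F_{z+t\mathbf 1_j}(p)+F_y(q)\le F_z(p)+F_{y+t\mathbf 1_j}(q).$$

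If $p_j<q_j$, then submodularity of $C$ and $(q-p)^+\cdot(z-y)\ge0$ give

$$F_{z+t\mathbf 1_j}(p\vee q)+F_y(p\wedge q)\le F_z(p)+F_{y+t\mathbf 1_j}(q).$$

In both cases the left side is at least $R(z+t\mathbf 1_j)+R(y)$. Take the infimum over $p$ and $q$, and note that $R(y)$ and $R(z)$ are finite. □

From now on, $z^{(i)}$ is the first branch's load after item $i$, $z$ is its final load, and $A=\sum_iv_ia_i$ is its profit.

**Lemma A.2** (Accounting)**.** *For every $p\ge\ell$,*
$$A\ge R(0)-F_z(p)+\sum_ia_i(v_i-p_{j_i})^+.$$

*Proof.* Let $J=\{i:v_i<p_{j_i}\}$. Let $y^{(i)}$ be the part of $z^{(i)}$ due to items in $J$, and let $y$ be its final value. For $i\in J$, Lemma A.1 and the choice of $a_i$ give

$$R(y^{(i)})-R(y^{(i-1)})\ge R(z^{(i)})-R(z^{(i-1)})\ge-v_ia_i.$$

Summing over $J$,

$$\sum_{i\in J}v_ia_i\ge R(0)-R(y)\ge R(0)-C(p)+p\cdot y.$$

The remaining items earn exactly $p\cdot(z-y)+\sum_ia_i(v_i-p_{j_i})^+$. Add the two contributions. □

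Let $r_j$ be the largest value of a type-$j$ item with $a_i<w_i$, or $0$ if there is none. Asymptotic notation below refers to $\varepsilon\downarrow0$ with the input fixed.

**Lemma A.3** (Final prices)**.** *There are vectors $p^\varepsilon\ge(1+\varepsilon)(r\vee\hat v)$ with $F_z(p^\varepsilon)\le R(z)+o(\varepsilon)$.*

*Proof.* For $b\ge0$, define

$$K(b)=\inf_{p\ge\ell\vee b}F_z(p)-R(z).$$

This function is finite, nonnegative and convex, and $K(0)=0$. For $p,p'\ge\ell$, submodularity gives $F_z(p\vee p')\le F_z(p)+F_z(p')-R(z)$. Hence

$$K(b\vee b')\le K(b)+K(b'). \tag{6}$$

**I. Raising prices above $r$.** Fix $j$ with $r_j>0$, and let $i$ be an item attaining $r_j$. Put $g(s)=K(s\mathbf 1_j)$, and take any $t\in(0,w_i-a_i]$. Since $a_i$ is the *largest* maximizer, Lemma A.1 gives

$$R(z+t\mathbf 1_j)-R(z)\le R(z^{(i)}+t\mathbf 1_j)-R(z^{(i)})<-tr_j.$$

By the definition of $R(z+t\mathbf 1_j)$, some $p\ge\ell$ then satisfies

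$$0\le g(p_j)\le F_z(p)-R(z)<t(p_j-r_j).$$

In particular $p_j>r_j$. Convexity and $g(0)=0$ give $g(r_j)\le (r_j/p_j)\,g(p_j)<tr_j$. Since $t$ can be arbitrarily small, $g(r_j)=0$.

Convexity on $[r_j,p_j]$ now gives $g(r_j+d)\le td$ for $0\le d\le p_j-r_j$. Again $t$ is arbitrarily small, so $g((1+\varepsilon)r_j)=o(\varepsilon)$. By (6), $K((1+\varepsilon)r)=o(\varepsilon)$. We may therefore choose

$$p'\ge\ell\vee(1+\varepsilon)r\quad\text{with}\quad F_z(p')\le R(z)+o(\varepsilon).$$

**II. Raising prices above $\hat v$.** Let $q=(1+\varepsilon)\hat v$ and $p^\varepsilon=p'\vee q$. If $q_j>p'_j$, then $\hat v_j>r_j$. In that case the first branch took all of every type-$j$ item of value at least $\hat v_j$, so $z_j\ge z_j^*$.

For any $f\ge0$, submodularity, monotonicity and $h(q)=q\cdot z^*$ give

$$\begin{aligned}
h(p'\vee f\vee q)-h(p'\vee f)&\le h(q)-h\big(q\wedge(p'\vee f)\big)\\
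&\le h(q)-h(q\wedge p')\\
&\le(q-p')^+\cdot z^*\ \le\ (q-p')^+\cdot z .
\end{aligned}$$

Averaging over $f=e^{-s}u$ yields $C(p^\varepsilon)-C(p')\le(p^\varepsilon-p')\cdot z$. That is, $F_z(p^\varepsilon)\le F_z(p')$. □

*Proof of the theorems.* Write $p=p^\varepsilon$ and $\delta=\ln(1+\varepsilon)\le\varepsilon$. Since $p/(1+\varepsilon)\ge\hat v\ge\ell$, we have $F_z(p/(1+\varepsilon))\ge R(z)$. Together with Lemma A.3, this gives

$$\begin{aligned}
\varepsilon R(z)-o(\varepsilon)&\le(1+\varepsilon)F_z\big(p/(1+\varepsilon)\big)-F_z(p)\\
&=(1+\varepsilon)\,C\big(p/(1+\varepsilon)\big)-C(p)\\
&=\frac1T\Big(\int_{-\delta}^{0}-\int_{T-\delta}^{T}\Big)h(p\vee e^{-s}u)\,ds\\
&\le\frac\delta T\big[h(p\vee(1+\varepsilon)u)-h(p)\big]\\
&\le\frac\varepsilon T\big[(1+\varepsilon)h(u)-h(p\wedge u)\big].
\end{aligned}$$

The third line uses homogeneity of $h$, which shifts the range of integration by $\delta$. The fourth uses monotonicity. The last uses submodularity and monotonicity.

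Dividing by $\varepsilon$ and using (5),

$$R(0)-R(z)\ge h(p\wedge u)/T-o(1).$$

Since $p\ge r$, every item with $v_i>p_{j_i}$ has $a_i=w_i$. Lemmas A.2 and A.3 therefore give

$$A\ge h(p\wedge u)/T+S(p)-o(1). \tag{7}$$

Since $u\ge\hat v$, the solution $x^*$ takes every item with $v_i>u_{j_i}$ in full. These items fit together, so the second branch takes all of them and earns $B\ge S(u)$.

Finally, use (7), $T\ge1$, the inequality $S(p)+S(u)\ge S(p\wedge u)$, and (1):

$$TA+B\ge h(p\wedge u)+S(p\wedge u)-o(1)\ge\mathrm{OPT}-o(1).$$

Let $\varepsilon\downarrow0$. The profit of `RPA` is $(TA+B)/(T+1)\ge\mathrm{OPT}/(T+1)$. □

### A.3.5 PROOF OF THEOREM 4.3

*Proof.* Let $z^\circ$ maximize $u\cdot z$ over $P$, and let $h_b$ be the contribution of factor $b$ to $u\cdot z^\circ$. The load $z^\circ$ also maximizes every price vector that is a nonnegative multiple of $u$ on each factor.

One such vector is $q=\ell\vee e^{-T}u$. Write $q=\mu_bu$ on factor $b$, with $\mu_b\in[e^{-T},1]$. Equation (2) becomes

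$$\sum_bh_b\big[1-\mu_b+\mu_b(T+\ln\mu_b)\big]=\sum_bh_b.$$

Consequently,

$$\int_1^\infty\frac{h(tq\wedge u)}{t^2}\,dt=\sum_bh_b\mu_b(1-\ln\mu_b)=T\,h(q). \tag{8}$$

Fix an integer $M\ge1$. For $k=0,\dots,M$, put $t_k=e^{kT/M}$ and $p^k=t_kq\wedge u$, so that $p^M=u$. Offer the batches $(p^k,z^\circ)$ in order, followed by $(Hq,z^\circ)$ with $H>e^T$.

If the input stops after batch $k$, then $p^k\in[\ell,u]$ is critical and $\mathrm{OPT}=h(p^k)$. For the whole input, $u$ is critical and $\mathrm{OPT}=Hh(q)$. In each case, taking only the last batch offered witnesses Definition 2.2.

Consider a $c$-competitive algorithm. Let $y^k$ be the load it accepts from batch $k$. Let $A_k\ge h(p^k)/c$ be its profit after that batch, and set $A_{-1}=0$. Since $q\ge p^k/t_k$,

$$\sum_{k=0}^Mq\cdot y^k\ge\sum_{k=0}^M\frac{A_k-A_{k-1}}{t_k}\ge\frac1c\left[\sum_{k<M}h(p^k)\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)+\frac{h(u)}{t_M}\right].$$

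By (8), the right side tends to $Th(q)/c$ as $M\to\infty$.

Since $A_M\le h(u)$, the load $y$ accepted from the final batch satisfies $q\cdot y\ge h(q)/c-h(u)/H$. Feasibility requires $q\cdot(y+\sum_ky^k)\le h(q)$, and $h(q)\ge h(\ell)>0$. Letting $H,M\to\infty$ gives $c\ge1+T$.

When $u=\kappa\ell$, we may treat $P$ as a single factor, and (2) gives $T=1+\ln\kappa$. □
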